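\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}

\title{The Number of Linear Tracking Controllers Needed to Replace a Demonstrator: Analytic Systems with at Least Two Constant Input Directions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Control laws such as LQR-trees replace a slow demonstrator by a library of trajectories with linear tracking controllers. The usual bounds on the size of the library are exponential in the dimension and grow with the required accuracy. We determine the worst-case size when trajectories and gains can be designed freely. We consider analytic control-affine systems of dimension $n$ with unconstrained inputs, $m$ of which enter through a constant matrix of rank $m$, where $2\le m<n$. We assume a strong accessibility rank condition and a drift that is neither affine nor projective. For every bounded, possibly discontinuous demonstrator, $n-m+1$ memoryless time-varying linear controllers then suffice to reach the goal and to match the demonstrator's state-dependent cost, both up to any given tolerance. With $s$ switches at fixed times, $N$ controllers suffice whenever $N^{s+1}>n-m$, and this condition is sharp. With a single input, no bound in terms of the dimension exists, even in the plane. We count controllers only and do not bound their gains.
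\end{abstract}

\section{Introduction}

In this paper, we ask how many linear tracking controllers it takes to do the work of a demonstrator. A demonstrator is a procedure, typically a trajectory optimizer, that steers each state of an initial set into a goal set. LQR-trees~\cite{Tedrake,Reist} and the switched tracking method of Fejlek and Ratschan~\cite{FR} replace it by a library of trajectories, each equipped with a time-varying linear feedback. Fejlek and Ratschan prove that a finite library is enough. Their argument uses each controller only on a small ball, of radius $\delta$ say, and so gives a bound of order $\delta^{-n}$ in dimension $n$. This leaves open whether linear feedback really forces a large library, and how much switching can save.

We answer both questions for analytic control-affine systems with unconstrained inputs, $m$ of which act in constant independent directions, where $2\le m<n$. We assume a strong accessibility rank condition and exclude drifts of the form $b+Ax+(\lambda^Tx)x$. The demonstrator must be bounded, but it need not be continuous or optimal. The cost may depend on state and time, but not on the input. We prove that $N$ memoryless linear controllers with $s$ switches at fixed times reproduce the reachability and the cost of the demonstrator, up to any tolerance, whenever
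\begin{equation}\label{law}
N^{s+1}>n-m .
\end{equation}
Thus $n-m+1$ controllers suffice without switching, and two suffice with $\lfloor\log_2(n-m)\rfloor$ switches. These numbers do not depend on the initial set, the goal set, the horizon or the tolerance. The $n-m+1$ controllers are LQR tracking controllers for suitable time-varying weights with a cross term.

We also prove that \eqref{law} is necessary in the worst case, and that none of the three structural assumptions (two constant input directions, the rank condition, the condition on the drift) can be dropped. In particular, there is a planar single-input system for which the required number of linear controllers is unbounded.

These are existence results. Our reference trajectories are constructed and are not outputs of the demonstrator. The construction consults the demonstrator on a fine net, and its gains are large and vary rapidly. So for these systems, an exponential lower bound on the size of the library has to use more than linearity of the feedback, for example limits on gains or inputs.

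Section~\ref{sec:problem} states the problem and reviews related work, and Section~\ref{sec:generic} outlines the construction. Section~\ref{sec:main} develops it and states the main theorem. Section~\ref{sec:examples} gives the examples that prove the lower bounds, and Section~\ref{sec:conclusion} concludes. All proofs are in the appendix.

\section{Problem Statement and Related Work}\label{sec:problem}

We study systems
\begin{equation}\label{system}
\dot x=f(x)+Bu+g(x)v,\qquad x\in\R^n,\ u\in\R^m,\ v\in\R^{m'},
\end{equation}
where $f$ and $g$ are real analytic on $\R^n$, and $B$ is a constant matrix of rank $m<n$. The additional input $v$ may be absent. Robots driven by joint torques have this form in position--momentum coordinates. So does any analytic system in which one controls the rates of the original inputs.

We fix a horizon $T>0$, a compact initial set $I$, a compact goal set $G$, and a cost
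\[
V(x)=\int_0^T P(x(t),t)\,\mathrm dt
\]
with smooth $P$.

\begin{Definition}
A \emph{demonstration} is a solution $\tilde x$ of \eqref{system} on $[0,T]$ with continuous inputs, $\tilde x(0)\in I$ and $\tilde x(T)\in G$. A \emph{demonstrator} is a set $\cD$ of demonstrations, at least one from each point of $I$, whose states and inputs lie in a common bounded set.
\end{Definition}

\begin{Definition}
A \emph{linear controller} is a feedback $(u,v)=a(t)+K(t)x$, where $a$ and $K$ are smooth unless stated otherwise. A \emph{switching scheme} consists of $N$ controllers and times $0=t_0<t_1<\dots<t_{s+1}=T$. A \emph{word} $(k_0,\dots,k_s)\in\{1,\dots,N\}^{s+1}$ denotes the feedback that uses controller $k_j$ between $t_j$ and $t_{j+1}$.
\end{Definition}

If $\bar x$ is a closed loop solution of a linear controller, with inputs $(\bar u,\bar v)$, the controller takes the familiar tracking form $(\bar u(t),\bar v(t))+K(t)(x-\bar x(t))$. In contrast to~\cite{FR}, our switching times are fixed and all controllers share one clock.

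\begin{Definition}
A switching scheme \emph{$\varepsilon$-replaces} $\cD$ iff for every $\tilde x\in\cD$ there is a word whose closed loop solution $x$ from $\tilde x(0)$ exists on $[0,T]$ and satisfies
\begin{enumerate}
\item $\operatorname{dist}(x(T),G)<\varepsilon$ \quad(\emph{reachability}),
\item $V(x)<V(\tilde x)+\varepsilon$ \quad(\emph{relative optimality}).
\end{enumerate}
\end{Definition}

A suitable word can be found by simulating all $N^{s+1}$ words. An open target is reached exactly if $G$ is a compact subset of it and $\varepsilon$ is small. Our problem is to find the pairs $(N,s)$ for which linear controllers can $\varepsilon$-replace every demonstrator.

We now turn to related work. The methods of~\cite{Tedrake,Reist} obtain coverage in the limit of infinitely many iterations, and~\cite{FR} obtains it after finitely many. The cost guarantee in~\cite{FR} is asymptotic and needs a continuous and consistent demonstrator. For discrete-time systems, Pan, Castellano and Mallada~\cite{Pan} bound the number of stored trajectories by a covering number of the state space, and pose the tightening of this bound as a problem. All these works use the demonstrations as they are given, whereas we allow them to be redesigned.

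For nonlinear feedback, Coron~\cite{Coron} showed that one time-varying law stabilizes any driftless system satisfying the Lie algebra rank condition. Ancona and Bressan~\cite{AB99,AB07} construct discontinuous stabilizing and nearly time optimal feedback from ordered families of forward invariant patches. The tubes in Section~\ref{sec:switch} follow their idea. Bounds of the type ``dimension plus one'' are classical for the Lusternik--Schnirelmann category. Related invariants count the rules of a motion planner~\cite{Farber} and measure the discontinuities of a feedback~\cite{Bar}. Counting words is analogous to Smale's count of the leaves of a decision tree~\cite{Smale}. None of these results restricts the feedback to be linear.

Steering a whole set by one feedback is a control problem on a space of maps~\cite{AC,AS}. For linear systems under linear feedback it is solved in~\cite{AG}. We use the saturation technique of geometric control~\cite{Jurdjevic}, and our fast maps are a variant of the small-time approximately reachable maps of Beauchard and Pozzoli~\cite{BP}. The idea of letting a linear controller probe the plant and rescale the response appears, for uncertain linear plants, in~\cite{LM}. Our controllers have no memory, so the response has to be stored in the state of the plant itself. We know of no earlier bound on the number of linear controllers for such nonlinear systems that depends on the dimension alone.

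\section{Generic Construction}\label{sec:generic}

Let $d=n-m$. After a linear change of coordinates, $x=(y,z)\in\R^d\times\R^m$ and \eqref{system} reads
\[
\dot y=p(y,z,v),\qquad \dot z=q(y,z,v)+u ,
\]
with $p$ and $q$ affine in $v$. We call
\begin{equation}\label{reduced}
\dot y=p(y,w),\qquad w=(z,v),
\end{equation}
with $w$ regarded as the input, the \emph{reduced system}. Every demonstration yields a trajectory $(\tilde y,\tilde w)$ of it. Informally, the construction is as follows.

\begin{enumerate}
\item Surround finitely many demonstrations by tubes. In the reduced system, always follow the tube of least remaining cost among those that contain the current state.
\item Smooth this feedback. This spoils it only near a set of initial states of codimension one. Take $N$ versions in general position, so that each choice among them multiplies the codimension of the spoiled set by $N$.
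\item Realize each version by a linear controller that repeatedly sets $z$ to a prescribed nonlinear function of $y$.
\end{enumerate}

The third step is the central one. A linear controller cannot evaluate a nonlinear function, so it has to extract this function from the drift.

\section{Construction with Linear Tracking Control}\label{sec:main}

\subsection{Assumptions}

We write $X_w$ for the vector field $p(\cdot,w)$ on $\R^d$.
\begin{enumerate}
\item[(I)] There are at least two constant input directions, that is, $m\ge2$.
\item[(II)] At every $y\in\R^d$, the vector fields
\[
[X_{w_1},[X_{w_2},\dots,[X_{w_k},X_w-X_0]\dots]],\qquad k\ge0,
\]
with arbitrary input values $w,w_1,\dots,w_k$, span $\R^d$.
\item[(III)] The drift is not of the form $f(x)=b+Ax+(\lambda^Tx)x$ with constant $b$, $A$ and $\lambda$.
\end{enumerate}
Assumption (II) is the strong accessibility rank condition for the reduced system. The drifts excluded by (III) are the affine and projective ones, whose flows map straight lines to straight lines.

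\subsection{Switching Control}\label{sec:switch}

We first solve the problem for the reduced system, allowing nonlinear feedback and mixtures of inputs.

\begin{Definition}
A \emph{relaxed feedback} consists of finitely many inputs $w_i(t)=(z_i(t),v_i(t))$ and weights $\pi_i(y,t)\ge0$ with sum one. They are smooth on each of finitely many closed time intervals that subdivide $[0,T]$. Its solutions are those of $\dot y=\sum_i\pi_i\,p(y,w_i)$. A solution has the \emph{cost} $\int_0^T\sum_i\pi_iP(y,z_i,t)\,\mathrm dt$ and the \emph{terminal state} $\bigl(y(T),\sum_i\pi_i(y(T),T)z_i(T)\bigr)$.
\end{Definition}

\begin{Proposition}\label{prop:cover}
Assume (II). Let $\cD$ be a demonstrator, $\varepsilon>0$ and $N^{s+1}>d$. Then there are a switching scheme of $N$ relaxed feedbacks with $s$ switches and a compact set $Y\subset\R^d$ with the following property. For every $\tilde x\in\cD$ there is a word whose solution from $\tilde y(0)$ stays in $Y$, has its terminal state within $\varepsilon$ of $G$, and has cost less than $V(\tilde x)+\varepsilon$.
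\end{Proposition}

\subsection{Nonlinear Resets by Linear Feedback}

Next we describe what a linear controller can do in negligible time and at negligible cost.

\begin{Definition}
A continuous map $\Phi\colon\R^n\to\R^n$ is \emph{fast} iff for every compact $C\subset\R^n$, every continuous $\Theta\colon\R^n\to[1,\infty)$ and every $\delta>0$ the following holds. There is a linear controller with piecewise constant coefficients on some interval $[0,\tau]$ whose solutions from all $x_0\in C$ exist and satisfy
\[
|x(\tau)-\Phi(x_0)|<\delta,\qquad\int_0^\tau\Theta(x(t))\,\mathrm dt<\delta .
\]
\end{Definition}

\begin{Proposition}\label{prop:reset}
Assume (I)--(III). Then for every continuous $\psi\colon\R^d\to\R^m$, the \emph{reset} $(y,z)\mapsto(y,\psi(y))$ is fast.
\end{Proposition}

The mechanism is the following. High gain presses all states onto the graph of an affine function. A short period of drift bends this graph slightly. Subtracting the affine function and amplifying the remainder gives a nonlinear graph, from which the procedure can be repeated. The second input direction lets us rotate $z$ and hence change signs. We show that the functions obtained in this way contain an algebra that separates points.

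\subsection{Properties of the Construction}

The two propositions combine to give our main result.

\begin{Theorem}\label{thm:main}
Let the analytic system \eqref{system} satisfy (I)--(III). Let $\cD$ be a demonstrator and $\varepsilon>0$, and let $N\ge1$ and $s\ge0$ be integers with $N^{s+1}>n-m$. Then there is a switching scheme of $N$ linear controllers with $s$ switches that $\varepsilon$-replaces $\cD$.
\end{Theorem}

\subsection{The Construction with LQR Tracking}

The LQR tracking controller of a trajectory minimizes a quadratic cost for the linearization along it. If a cross term between state and input is allowed, every gain is optimal for some such cost~\cite{KJ}. The case $s=0$ of the theorem therefore gives a library of LQR-tracked trajectories.

\begin{Corollary}\label{cor:lqr}
Assume (I)--(III), and let $\cD$ be a demonstrator and $\varepsilon>0$. Then there are at most $n-m+1$ trajectories from $I$ to the $\varepsilon$-neighbourhood of $G$ whose LQR tracking controllers, for suitable positive definite time-varying quadratic costs with cross term, $\varepsilon$-replace $\cD$ without switching.
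\end{Corollary}

\section{Examples}\label{sec:examples}

Our first example shows that \eqref{law} cannot be weakened, even if nonlinear controllers are allowed.

\begin{Proposition}\label{prop:sharp}
Let $d\ge1$ and $m\ge2$. The system
\[
\dot y_i=y_i+\tfrac12\sin(iz_1)\quad(i=1,\dots,d),\qquad\dot z=u
\]
satisfies (I)--(III). There are $T,I,G,P$ and a demonstrator such that every switching scheme of smooth feedbacks that $1$-replaces it has $N^{s+1}>d$.
\end{Proposition}

The remaining examples show that each assumption is needed for any bound in terms of the dimension.

\begin{Proposition}\label{prop:need}
The following systems violate (I), (II) and (III), respectively, and each satisfies the other two assumptions:
\begin{enumerate}
\item[(a)] $\dot y=\frac14\sin z,\quad\dot z=y^2+z^2+u$, with $y,z\in\R$;
\item[(b)] $\dot y_1=0,\quad\dot y_2=\sin y_2,\quad\dot z=u$, with $y,z\in\R^2$;
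\item[(c)] $\dot y=z,\quad\dot z=u$, with $y,z\in\R^2$.
\end{enumerate}
For each of them, $T=1$ and every $J\ge1$, there are $I,G,P$, a demonstrator and $\varepsilon>0$ such that every switching scheme of linear controllers that $\varepsilon$-replaces it has $N^{s+1}\ge J/2$.
\end{Proposition}

In (a), the drift bends well separated collinear states in one direction only, and no choice of gains can reverse this. In (c), the system has no nonlinearity that a controller could use.

\section{Conclusion}\label{sec:conclusion}

For analytic systems \eqref{system} satisfying (I)--(III), with unconstrained inputs and state-dependent cost, the inequality $N^{s+1}>n-m$ describes exactly how many linear controllers and fixed-time switches are needed in the worst case to replace a demonstrator up to any tolerance. Our results do not cover input or state constraints, costs on the input, LQR weights that are fixed in advance or have no cross term, or systems without two constant input directions. They also give no estimate of the gains. How the size of the library decreases as the permitted gain grows remains open.

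\begin{thebibliography}{99}
\bibitem{AG} M. Abdelgalil and T. T. Georgiou. Collective steering in finite time: controllability on $\mathrm{GL}^+(n,\R)$. arXiv:2411.18766.
\bibitem{AC} A. Agrachev and M. Caponigro. Dynamics control by a time-varying feedback. \emph{J. Dyn. Control Syst.} 16, 2010.
\bibitem{AS} A. Agrachev and A. Sarychev. Control on the manifolds of mappings with a view to the deep learning. arXiv:2008.12702.
\bibitem{AB99} F. Ancona and A. Bressan. Patchy vector fields and asymptotic stabilization. \emph{ESAIM Control Optim. Calc. Var.} 4, 1999.
\bibitem{AB07} F. Ancona and A. Bressan. Nearly time optimal stabilizing patchy feedbacks. arXiv:math/0512531.
\bibitem{Bar} Yu. Baryshnikov. Topological perplexity in feedback stabilization. Preprint, 2021.
\bibitem{BP} K. Beauchard and E. Pozzoli. Small-time controllability of affine systems and quadratic Lie brackets. arXiv:2611.02293.
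\bibitem{Coron} J.-M. Coron. Global asymptotic stabilization for controllable systems without drift. \emph{Math. Control Signals Systems} 5, 1992.
\bibitem{Farber} M. Farber. Topological complexity of motion planning. \emph{Discrete Comput. Geom.} 29, 2003.
\bibitem{FR} J. Fejlek and S. Ratschan. Computation of feedback control laws based on switched tracking of demonstrations. arXiv:2011.12639.
\bibitem{HW} W. Hurewicz and H. Wallman. \emph{Dimension Theory}. Princeton University Press, 1941.
\bibitem{Jurdjevic} V. Jurdjevic. \emph{Geometric Control Theory}. Cambridge University Press, 1997.
\bibitem{KJ} E. Kreindler and A. Jameson. Optimality of linear control systems. \emph{IEEE Trans. Automat. Control} 17, 1972.
\bibitem{Krener} A. J. Krener. A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems. \emph{SIAM J. Control} 12, 1974.
\bibitem{LM} L. Luo and D. Miller. Near optimal LQR performance for uncertain first order systems. \emph{Proc. MTNS}, 2002.
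\bibitem{Pan} S. Pan, A. Castellano and E. Mallada. Data-driven MPC with adaptively sampled non-expert demonstrations: performance guarantees and sample complexity. arXiv:2609.22828.
\bibitem{Reist} P. Reist, P. Preiswerk and R. Tedrake. Feedback-motion-planning with simulation-based LQR-trees. \emph{Int. J. Robotics Res.} 35, 2016.
\bibitem{Smale} S. Smale. On the topology of algorithms, I. \emph{J. Complexity} 3, 1987.
\bibitem{Sontag} E. D. Sontag. Universal nonsingular controls. \emph{Systems Control Lett.} 19, 1992.
\bibitem{Tedrake} R. Tedrake, I. R. Manchester, M. Tobenkin and J. W. Roberts. LQR-trees: feedback motion planning via sums-of-squares verification. \emph{Int. J. Robotics Res.} 29, 2010.
\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{prop:cover}}

\begin{proof}
The proof has six parts. The first is a general position statement. Parts two to four choose the tubes and the inputs, and the last two smooth the feedback.

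\textbf{1.} We say that $Z\subset\R^d$ has \emph{codimension} $r$ if it is covered by countably many smooth images of open subsets of $\R^{d-r}$. For $r>d$ this means $Z=\emptyset$.

Let $C\subset\R^e$ be open and nonempty. A family $(Z_c)_{c\in C}$ of subsets of $\R^d$ \emph{imposes $r$ conditions} if there are countably many smooth maps $\Gamma$ from open subsets of $\R^d\times\R^{e-r}$ to $\R^e$ such that $\xi\in Z_c$ implies $c=\Gamma(\xi,\omega)$ for some $\Gamma$ and $\omega$. For such a family,
\begin{equation}\label{generic}
Z_{c_1}\cap\dots\cap Z_{c_N}\text{ has codimension }Nr\text{ for some }c_1,\dots,c_N\in C .
\end{equation}
Indeed, by Sard's theorem almost every $(c_1,\dots,c_N)$ is a regular value of all the countably many maps
\[
(\xi,\omega_1,\dots,\omega_N)\mapsto(\Gamma_1(\xi,\omega_1),\dots,\Gamma_N(\xi,\omega_N)).
\]
Its fibres are empty or are manifolds of dimension $d-Nr$. Their projections to $\R^d$ cover the intersection.

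\textbf{2.} Take a ball that contains all $\tilde y(t)$. Let $O$ be the concentric open ball with radius larger by $1$, and $Y$ the closed one with radius larger by $2$. We cut off $p$ smoothly outside $Y$, so that all flows are complete. The solutions that we finally select stay in $Y$ and are unaffected.

Fix $\delta\in(0,1)$ with $4\delta(1+T)<\varepsilon$. By Gronwall's inequality and the boundedness of $\cD$, there is $\rho\in(0,\delta)$ such that the following holds for all $\tilde x\in\cD$. If $(y,w)$ solves \eqref{reduced} with $\sup|w-\tilde w|\le\rho$ and $|y(0)-\tilde y(0)|\le3\rho$, then
\begin{equation}\label{close}
|y-\tilde y|<\delta\quad\text{and}\quad|P(y,z,t)-P(\tilde x,t)|<\delta\quad\text{on }[0,T].
\end{equation}

Partition $O$ into finitely many sets of diameter less than $\rho$. For each set in which some $\tilde y$ starts, pick a demonstration starting there whose cost is within $\delta$ of the infimum over all such demonstrations. This gives $\tilde x_1,\dots,\tilde x_M$ such that every $\tilde x\in\cD$ has an index $i$ with
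\begin{equation}\label{net}
|\tilde y(0)-\tilde y_i(0)|<\rho,\qquad V(\tilde x_i)<V(\tilde x)+\delta .
\end{equation}
Choose polynomial inputs $w_i=(z_i,v_i)$ within $\rho$ of $\tilde w_i$. Choose also polynomials $\ell_i$ with $\ell_i(T)=0$ and $|\dot\ell_i+P(\tilde x_i,t)|<\delta$ on $[0,T]$. These approximate the remaining costs. Define
\[
\varphi_i(y,t)=|y^0-\tilde y_i(0)|^2,
\]
where $y^0$ is the value at time $0$ of the solution with input $w_i$ through $(y,t)$. The function $\varphi_i$ is smooth and is constant along solutions with input $w_i$.

If $s=0$, let $t_*=0$. Otherwise choose $t_*\in(0,T)$ so small that $\ell_i(t_*)<\ell_i(0)+\delta$ for all $i$, and that for all inputs with $|w|\le1$ on $[0,t_*]$:
\begin{itemize}
\item solutions from the closure of $O$ stay in the interior of $Y$;
\item solutions from points at distance at most $\rho$ from $\tilde y_i(0)$ stay in $O$, incur cost less than $\delta$, and satisfy $\varphi_i(y(t_*),t_*)<4\rho^2$.
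\end{itemize}
The switching times are $t_j=jt_*/s$ for $1\le j\le s$.

Since the $\ell_i$ are polynomials, there are \emph{grid times} $t_*=\tau_0<\dots<\tau_L=T$ and, for each interval $[\tau_{l-1},\tau_l]$, a total order of preference on the indices such that $\ell_i\le\ell_j$ on this interval whenever $i$ is preferred to $j$. Let
\[
h_{il}(y,t)=\varphi_i(y,t)-\alpha_{il}-\beta_{il}t .
\]
The parameter $c=(\alpha_{il},\beta_{il})_{i,l}$ ranges over an open box $C\subset\R^e$ on which $\beta_{il}>0$ and
\[
4\rho^2<\alpha_{i1}+\beta_{i1}t<\dots<\alpha_{iL}+\beta_{iL}t<9\rho^2\qquad(0\le t\le T).
\]
On the $l$-th interval, \emph{tube} $i$ is the set $\{h_{il}<0\}$. We call $\{h_{il}=0\}$ the \emph{wall} $(i,l)$. Along the input $w_i$, the derivative of $h_{il}$ is $-\beta_{il}<0$.

\textbf{3.} A \emph{chain} from $\xi$ is a solution on an interval $[t_*,t]$ that starts at $\xi$ and uses one input $w_i$ at a time. It may change the input at grid times and at finitely many other times $\sigma_1,\dots,\sigma_r$. To each $\sigma_k$ we attach a wall on which the chain lies at that time. These walls must be distinct, and we call them \emph{used}. Let $Z_c$ be the set of points $\xi$ from which some chain ends
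\begin{enumerate}
\item[(E1)] at a grid time on an unused wall, or
\item[(E2)] on two unused walls, or
\item[(E3)] on an unused wall $(j,l)$, with the derivative of $h_{jl}$ along the last input equal to zero.
\end{enumerate}
We claim that $(Z_c)$ imposes one condition.

There are finitely many combinatorial types of such chains. A type lists the inputs, the walls, and the order of the $\sigma_k$ among the grid times. Fix one type. The states at the times $\sigma_k$ and $t$ are then smooth functions of $(\xi,\sigma_1,\dots,\sigma_r,t)$ that do not involve $c$. The equation of each used wall expresses its coefficient $\alpha$ smoothly through these variables and its coefficient $\beta$. So $r$ coordinates of $c$ are traded for the $r$ variables $\sigma_k$.

In case (E1), $t$ is fixed and one more $\alpha$ is determined. In case (E2), $t$ is one more variable and two more $\alpha$'s are determined. In case (E3), $t$ is one more variable, the tangency determines $\beta_{jl}$, and the wall equation determines $\alpha_{jl}$. In each case $c$ is a smooth function of $\xi$ and $e-1$ further variables, which proves the claim.

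By \eqref{generic}, we can fix $c_1,\dots,c_N$ such that $Z^s=\bigcap_kZ_{c_k}$ has codimension $N$.

\textbf{4.} For $s\ge1$ we now choose open loop inputs on $[0,t_*]$. We use the following theorem of Sontag~\cite{Sontag}. If an analytic system with inputs in an open connected set satisfies the strong accessibility rank condition, then for every $\tau>0$ there is a smooth input on $[0,\tau]$ such that the linearization along every trajectory generated by this input is controllable.

By analyticity, (II) remains true with inputs restricted to the open unit ball. Apply the theorem with $\tau=t_*/s$. By compactness, finitely many smooth variations of the resulting input give a family of inputs $w^b$ with $|w^b|<1$, where $b$ ranges over a small ball, whose endpoint map $b\mapsto\Phi_b(\xi)$ is a submersion for every $\xi\in O$.

Suppose that $Z^{j+1}$ has codimension $r\le d$, and let $\zeta\mapsto\iota(\zeta)$, $\zeta\in\R^{d-r}$, be one of the maps that cover it. Consider a solution of $\Phi_b(\xi)=\iota(\zeta)$. Near it, the implicit function theorem expresses $d$ coordinates of $b$ smoothly through $\xi$, $\zeta$ and the other coordinates. Countably many such neighbourhoods cover all solutions. Hence the family
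\[
\{\xi\in O:\Phi_b(\xi)\in Z^{j+1}\}
\]
imposes $r$ conditions. By \eqref{generic}, there are $b_1,\dots,b_N$ for which the intersection $Z^j$ of these sets has codimension $Nr$. If $Z^{j+1}$ is empty, any choice makes $Z^j$ empty. We let feedback $k$ apply $w^{b_k}$ on $[t_j,t_{j+1}]$.

For every $s\ge0$, the set $Z^0$ thus has codimension $N^{s+1}>d$ and is empty. Starting at distance at most $\rho$ from some $\tilde y_i(0)$, we can therefore choose $k_0,\dots,k_{s-1}$ successively so that $y(t_j)\notin Z^j$ for all $j$. We can then choose $k_s$ so that $y(t_*)\notin Z_{c_{k_s}}$.

\textbf{5.} Let $\chi\colon\R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[1,\infty)$. For $\eta>0$ we define feedback $k$ on the $l$-th interval, using the parameter $c=c_k$, by the weights
\[
\pi_i^\eta=\chi(h_{il}/\eta)\prod_{j\text{ preferred to }i}\bigl(1-\chi(h_{jl}/\eta)\bigr).
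\]
The remaining weight $\prod_j(1-\chi(h_{jl}/\eta))$ goes to the input $0$, which we regard as least preferred.

Let $\xi\notin Z_c$ satisfy $\varphi_{i_0}(\xi,t_*)<4\rho^2$ for some index $i_0$. Let $\eta_\nu\to0$ and $\xi_\nu\to\xi$, and let $y_\nu$ be the corresponding solutions on $[t_*,T]$. Along a subsequence, $y_\nu$ converges uniformly to some $y$, and the weights along $y_\nu$ converge weakly-$*$ to functions $\bar\pi_i$. Then $\dot y=\sum_i\bar\pi_ip(y,w_i)$, and the costs converge as well.

Two observations follow from the form of the weights. Near a time at which $h_{jl}(y(t),t)>0$, we have $\bar\pi_j=0$. Near a time at which $h_{il}(y(t),t)<0$, all weights less preferred than $i$ vanish.

We show by induction that $y$ is a chain that lies in the closure of the tube whose input it uses. Suppose that this holds up to $\tau_{l-1}$. The walls of the $l$-th interval are still unused, so by (E1) the state lies on none of them. It lies in the tube that it followed before, because the tubes grow with $l$. For $l=1$ it lies in tube $i_0$. Let $i$ be the most preferred tube that contains it.

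By the two observations, $y$ follows $w_i$, and hence stays in tube $i$, until it first meets the wall of a tube $j$ preferred to $i$. Suppose that this happens at a time $\sigma\le\tau_l$. The walls of all tubes preferred to $i$ are unused. Hence $\sigma<\tau_l$ by (E1), and $j$ is unique by (E2). The derivative of $h_{jl}$ along $w_i$ is nonzero by (E3), and it is negative because the wall is met from outside.

Shortly after $\sigma$, only $\bar\pi_i$ and $\bar\pi_j$ can be nonzero, and both inputs strictly decrease $h_{jl}$. So $y$ enters tube $j$ at once, and then follows $w_j$. We repeat the argument with $j$ in place of $i$. The preference increases each time, so we reach $\tau_l$ after finitely many steps. This completes the induction.

No change of index increases $\ell$. While the chain follows $w_i$, \eqref{close} gives $P(y,z_i,t)\le-\dot\ell_i+2\delta$. Hence its cost on $[t_*,T]$ is at most
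\begin{equation}\label{chaincost}
\ell_{i_0}(t_*)+2\delta T .
\end{equation}
The chain stays in $O$. At time $T$ it lies in some tube $j$, and $h_{iL}>0$ for all $i$ preferred to $j$. So $\pi_j^{\eta_\nu}(y_\nu(T),T)=1$ for large $\nu$. The terminal states therefore converge to $(y(T),z_j(T))$, which is within $2\delta$ of $\tilde x_j(T)\in G$.

\textbf{6.} Suppose that the proposition fails for the schemes given by a sequence $\eta_\nu\to0$, with witnesses $\tilde x^\nu\in\cD$. Passing to a subsequence, we may assume that the witnesses share an index $i$ in \eqref{net} and that $\tilde y^\nu(0)$ converges. Take the word that part 4 assigns to the limit point, and use it from the points $\tilde y^\nu(0)$.

Part 5 applies with $i_0=i$. Along a further subsequence and for large $\nu$, the solutions stay in $Y$ and have terminal states within $\varepsilon$ of $G$. By \eqref{chaincost} and $\ell_i(0)\le V(\tilde x_i)+\delta T$, their costs converge to at most $V(\tilde x_i)+2\delta+3\delta T$. By \eqref{net}, these costs are eventually less than $V(\tilde x^\nu)+\varepsilon$. This contradicts the choice of the witnesses.
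\end{proof}

\section{Proof of Proposition~\ref{prop:reset}}

\begin{proof}
The first three parts construct a space $\cA$ of realizable functions and an algebra $\cB$ inside it. The last three show that $\cB$ separates points.

\textbf{1.} Locally uniform limits of fast maps are fast. So are compositions $\Phi_2\circ\Phi_1$: approximate $\Phi_2$ on a compact neighbourhood of $\Phi_1(C)$, and use its uniform continuity there. Write
\[
S_\psi(y,z)=(y,z+\psi(y)),\qquad D_L(y,z)=(y,Lz).
\]
Apply $v=0$ and $u=\tau^{-1}(Az+\psi(y))$, with $\psi$ affine, for time $\tau$. As $\tau\to0$, the solutions from a compact set stay bounded. Their endpoints converge to those of the time-one map of $\dot y=0$, $\dot z=Az+\psi(y)$. Hence $S_\psi$ is fast for affine $\psi$, and $D_{\exp A}$ is fast for every $A$. By products and limits, $D_L$ is fast whenever $\det L\ge0$.

The set of continuous $\psi$ for which $S_\psi$ is fast is closed under sums and locally uniform limits. For $\det L>0$ we have $S_{L\psi}=D_L\circ S_\psi\circ D_{L^{-1}}$, so the set is closed under $\psi\mapsto L\psi$. By taking limits, the same holds for singular $L$. Since $m\ge2$, every matrix is a sum of singular matrices, so it holds for all $L$.

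This set therefore equals $\cA^m$, where $\cA$ is a closed linear subspace of $C(\R^d)$ that contains the affine functions. The reset is $S_\psi\circ D_0$, so it remains to prove $\cA=C(\R^d)$. Let $\cA_\omega$ be the space of analytic members of $\cA$.

\textbf{2.} For an affine map $\gamma\colon\R^n\to\R^{m'}$, let $p^\gamma(y,z)=p(y,z,\gamma(y,z))$, and define $q^\gamma$ in the same way. We claim that
\begin{equation}\label{closure}
\cN^\gamma(\psi):=q^\gamma(y,\psi)-D\psi\;p^\gamma(y,\psi)\in\cA_\omega^m\qquad\text{for all }\psi\in\cA_\omega^m .
\end{equation}
Let $F_\tau$ be the flow for $u=0$, $v=\gamma(x)$. Uniformly on compact sets, $F_\tau\circ S_\psi\circ D_{\tau\,\mathrm{Id}}$ maps $(y,z)$ to
\[
\bigl(y+\tau p^\gamma(y,\psi(y)),\ \psi(y)+\tau z+\tau q^\gamma(y,\psi(y))\bigr)+O(\tau^2).
\]
Consequently,
\[
D_{\tau^{-1}\mathrm{Id}}\circ S_{-\psi}\circ F_\tau\circ S_\psi\circ D_{\tau\,\mathrm{Id}}=S_{\cN^\gamma(\psi)}+O(\tau).
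\]
The middle factor contributes $O(\tau)$ to the integral of $\Theta$. For fixed $\tau$, the other four factors are fast and can be realized as accurately as needed. This proves \eqref{closure}.

\textbf{3.} Let $\cB$ be the set of analytic functions $\mu$ with $\mu\cA_\omega\subset\cA_\omega$. It is an algebra that contains the constants, and $\cB\subset\cA$ because $1\in\cA_\omega$.

Let $\phi\in\cA_\omega$, and differentiate \eqref{closure} with respect to $\psi$ in the direction $\phi e_j$. The difference quotients converge locally uniformly, so the $i$-th component of the derivative lies in $\cA_\omega$. It equals $\mu_{ij}\phi-\delta_{ij}X\phi$, where
\begin{align*}
\mu_{ij}&=\partial_{z_j}q_i^\gamma(y,\psi)-\nabla\psi_i\cdot\partial_{z_j}p^\gamma(y,\psi),\\
X\phi&=p^\gamma(y,\psi)\cdot\nabla\phi .
\end{align*}
For all $\psi\in\cA_\omega^m$ and all affine $\gamma$ we obtain the following.
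\begin{enumerate}
\item[(O1)] $\mu_{ij}\in\cB$ for $i\ne j$.
\item[(O2)] The operator $\mathcal L\phi=X\phi-\mu_{11}\phi$ maps $\cA_\omega$ into itself.
\item[(O3)] $X\cB\subset\cB$, because $(X\mu)\phi=\mathcal L(\mu\phi)-\mu\mathcal L\phi$.
\end{enumerate}
Constant $\psi$ and $\gamma$ give $X=X_w$ for any $w$.

\textbf{4.} We show that $\cB$ either separates points or consists of constants. Call two distinct points \emph{twins} if every member of $\cB$ takes the same value at both. Suppose that twins exist.

By (O3), the functions $X_w^k\mu$ agree at twins for all $k$ and all $\mu\in\cB$. By analyticity, the flow of $X_w$ maps twins to twins as long as both solutions exist. We now use Krener's theorem~\cite{Krener}: if finitely many vector fields satisfy the Lie algebra rank condition at a point, then the set reachable from it along these fields within any positive time has interior points. By (II), the points that have a twin therefore fill a nonempty open set.

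Let $y,y'$ be twins and let $w$ be arbitrary. Choose affine functions $\psi,\gamma$ on $\R^d$ such that $(\psi,\gamma)$ equals $w$ at $y$ and $0$ at $y'$. Applying (O3) to the resulting field $X$ and to $X_0$, we get for all $\mu\in\cB$
\[
X_w\mu(y)=X\mu(y)=X\mu(y')=X_0\mu(y')=X_0\mu(y).
\]
So $(X_w-X_0)\mu$ vanishes on an open set, and hence everywhere. By (O3), the set of vector fields that annihilate $\cB$ is closed under brackets with every $X_w$. Now (II) implies that every $\mu\in\cB$ is constant.

\textbf{5.} Suppose that $\cB$ consists of constants. We show that $\cA_\omega$ then consists of affine functions. Write $H_\phi$ for the Hessian of $\phi$. Let $\mathcal W$ be the set of analytic vector fields $W$ with $H_\phi W=0$ for all $\phi\in\cA_\omega$. When evaluating $H_\phi$ at a point $y_0$, we may subtract an affine function and assume that $\phi(y_0)=0$ and $\nabla\phi(y_0)=0$.

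Given $j$, choose $i\ne j$, and compare $\mu_{ij}$ for $\psi=z_0+\phi e_i$ and for the constant $\psi=z_0$. By (O1), both functions are constant. The gradient of their difference at $y_0$ is
\[
-H_\phi(y_0)\,\partial_{z_j}p^\gamma(y_0,z_0),
\]
so this vector vanishes. The value of $\gamma$ at $(y_0,z_0)$ and the vector $\partial_{z_j}\gamma$ are arbitrary. Hence $H_\phi(y_0)$ annihilates all first derivatives of $p(y_0,w)$ with respect to $w$, at every $w$. Integrating in $w$ gives $X_w-X_0\in\mathcal W$.

Next, let $W\in\mathcal W$ and $X=X_w$. At $y_0$ we have
\[
H_{\mathcal L\phi}=(X\cdot\nabla)H_\phi+(DX)^TH_\phi+H_\phi\,DX-\mu_{11}H_\phi .
\]
Applying this matrix to $W$ and using (O2) gives
\[
((X\cdot\nabla)H_\phi)W+H_\phi\,DX\,W=0 .
\]
Differentiating $H_\phi W=0$ along $X$ gives
\[
((X\cdot\nabla)H_\phi)W+H_\phi\,DW\,X=0 .
\]
Subtracting the two equations shows $[X,W]\in\mathcal W$. By (II), all $H_\phi$ vanish.

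\textbf{6.} We show that this contradicts (III). By \eqref{closure} and part 5, $\cN^0(\psi)$ is affine for every affine $\psi$. Fix a point $x$ and a vector $\xi=(\xi_y,\xi_z)$ with $\xi_y\ne0$, and write $D^2f(x)[\xi,\xi]=(Q_y,Q_z)$. For any matrix $E$ with $E\xi_y=\xi_z$, let $\psi$ be the affine function with slope $E$ whose graph passes through $x$. The second derivative of $\cN^0(\psi)$ in the direction $\xi_y$ gives $Q_z=EQ_y$.

Since this holds for all such $E$, the vector $Q_y$ is a multiple of $\xi_y$, and $Q_z$ is the same multiple of $\xi_z$. So the quadratic map $Q(\xi)=D^2f(x)[\xi,\xi]$ satisfies the polynomial identities $\xi_jQ_i=\xi_iQ_j$. These force $Q(\xi)=2(\lambda(x)^T\xi)\xi$ for some vector $\lambda(x)$, that is,
\[
\partial_j\partial_kf_i=\lambda_j\delta_{ik}+\lambda_k\delta_{ij}.
\]
Given $j$ and $k$, we can choose $i\notin\{j,k\}$ because $n\ge3$. Then $\partial_k\lambda_j=\partial_i(\partial_j\partial_kf_i)=0$. Thus $\lambda$ is constant and $f(x)-(\lambda^Tx)x$ is affine, contrary to (III).

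Hence $\cB$ separates points. By the Stone--Weierstrass theorem it is dense in $C(\R^d)$ for locally uniform convergence, and so $\cA=C(\R^d)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Apply Proposition~\ref{prop:cover} with $\varepsilon/2$, and let $Y'$ be the closed $1$-neighbourhood of $Y$. For each word, consider the compact set of initial states in $I$ whose relaxed solution stays in $Y$. It suffices to reproduce the relaxed terminal states and costs within $\varepsilon/2$, uniformly on these finitely many sets.

\textbf{1.} For one of the relaxed feedbacks, let
\[
R(y,t)=\sum_i\pi_i(y,t)\bigl(p(y,w_i(t)),\,P(y,z_i(t),t)\bigr)\in\R^{d+1}.
\]
For smooth $\psi$ and affine $\gamma$, let
\[
E_{\psi,\gamma}(y,t)=\bigl(p^\gamma(y,\psi(y)),\,P(y,\psi(y),t)\bigr).
\]
We claim that for fixed $t$, the map $R(\cdot,t)$ is a uniform limit on $Y'$ of convex combinations, with constant coefficients, of maps $E_{\psi,\gamma}(\cdot,t)$. Write $p=p_0(y,z)+p_1(y,z)v$. We treat the two terms separately.

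Let $\Pi_i=\sum_{j\le i}\pi_j$. Let $\kappa$ be a smooth probability density on $\R/\mathbb Z$ that is supported within distance $\delta$ of $0$. For $\theta\in[0,1]$ put
\[
\psi_\theta(y)=\sum_iz_i\int_{\Pi_{i-1}(y)}^{\Pi_i(y)}\kappa(\theta-\sigma)\,\mathrm d\sigma .
\]
The value $\psi_\theta(y)$ lies in the convex hull of the $z_i$, and it equals $z_i$ when $\Pi_{i-1}(y)+\delta<\theta<\Pi_i(y)-\delta$. Hence, uniformly on $Y'$,
\[
\int_0^1E_{\psi_\theta,0}\,\mathrm d\theta=\sum_i\pi_i\bigl(p_0(y,z_i),P(y,z_i,t)\bigr)+O(\delta).
\]
The integral is a uniform limit of Riemann sums.

For the terms in $v$, take $\psi=z_i+\delta\pi_ie_1$ and $\gamma(y,z)=\delta^{-2}\,e_1^T(z-z_i)\,v_i$. Then $\gamma(y,\psi(y))=\delta^{-1}\pi_iv_i$, and therefore
\[
\delta E_{\psi,\gamma}=\bigl(\pi_i\,p_1(y,z_i)v_i,\,0\bigr)+O(\delta).
\]
Give each of these maps the weight $\delta$, and give the remaining weight to a Riemann sum. Letting $\delta\to0$ proves the claim.

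\textbf{2.} We first build idealized controllers that may reset $z$ instantaneously. Let $\delta>0$. By part 1 and compactness, $[0,T]$ splits into finitely many intervals on each of which $R$ is within $\delta$, on $Y'$, of one convex combination $\sum_r\theta_rE_{\psi_r,\gamma_r}$. We include the switching times among the endpoints, and subdivide the intervals into cycles of length at most $h$.

In a cycle of length $h'$ we do the following for each $r$ in turn: reset $z$ to $\psi_r(y)$, and then apply $u=0$, $v=\gamma_r(x)$ for time $\theta_rh'$. At time $T$ we reset $z$ to $\sum_i\pi_i(y,T)z_i(T)$.

During the $r$-th step we have $z=\psi_r(y)+O(h)$. Over one cycle, the pair formed by $y$ and the accumulated cost therefore changes by $h'R(y,t)$, up to an error of at most $h'(\delta+O(h))$. Every cycle begins with a reset, so this also holds after a switch.

By the discrete Gronwall inequality, this pair differs from its relaxed counterpart by at most $C(\delta+O(h))$. The constant $C$ depends only on $T$ and on the Lipschitz constants of the $N$ maps $R$ on $Y'$. Choose first $\delta$ and then $h$ small. Then $y$ stays in $Y'$, and the terminal states and costs are within $\varepsilon/4$ of the relaxed ones.

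\textbf{3.} By Proposition~\ref{prop:reset}, each of the finitely many resets is fast. We realize it by a linear controller, with $\Theta=1+\max_t|P(\cdot,t)|$, on a compact neighbourhood of all states that occur in part 2. The time it needs is taken from the step that follows it, or from the last step in the case of the final reset.

These realizations can be made arbitrarily accurate, short and cheap. Each of the finitely many other steps depends continuously on its initial state and on its duration. So we can keep the change in all terminal states and costs below $\varepsilon/8$.

We now have $N$ linear controllers with piecewise constant coefficients. Finally, we approximate these coefficients in $L^1$ by uniformly bounded smooth ones. A sufficiently close approximation changes the terminal states and costs by less than $\varepsilon/8$.
\end{proof}

\section{Proof of Corollary~\ref{cor:lqr}}

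\begin{proof}
Apply Theorem~\ref{thm:main} with $s=0$ and $N=n-m+1$, and discard controllers that are never used. Each remaining controller has a closed loop solution from $I$ to the $\varepsilon$-neighbourhood of $G$, which we take as its reference trajectory. Let $\dot\xi=A(t)\xi+\bar B(t)\omega$ be the linearization along it, and consider the cost
\[
e^{-\Lambda T}|\xi(T)|^2+\int_0^Te^{-\Lambda t}\Bigl(|\omega-K\xi|^2+\Lambda|\xi|^2-2\xi^T(A\xi+\bar B\omega)\Bigr)\mathrm dt .
\]
For large $\Lambda$, the integrand is positive definite in $(\xi,\omega)$. Along solutions, the cost equals $|\xi(0)|^2+\int_0^Te^{-\Lambda t}|\omega-K\xi|^2\,\mathrm dt$. Its unique minimizer is $\omega=K\xi$.
\end{proof}

\section{Proof of Proposition~\ref{prop:sharp}}

\begin{proof}
Assumptions (I) and (III) are clear. Assumption (II) holds because the functions $\sin(iz_1)$ are linearly independent, so that the fields $X_z-X_0$ already span $\R^d$. Let $P=0$, $I=[-1,1]^d\times\{0\}$ and
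\[
G=\{(y,z):1\le|y_i|\le2e^T\text{ for all }i,\ |z|\le1\}.
\]

\textbf{1.} We construct a demonstrator. Choose distinct $c_0,\dots,c_d\in(0,1/d]$. For each $i$, the numbers $\frac12\sin(ic_k)$ are distinct. Let $2\delta$ be the least gap between them, over all $i$.

Given $y$, each $i$ has at most one $k$ with $|y_i+\frac12\sin(ic_k)|<\delta$. Hence for some $k$ this quantity is at least $\delta$ for all $i$. Move $z_1$ smoothly to $c_k$ within a fixed short time, and hold it there. Afterwards, each $|y_i+\frac12\sin(ic_k)|$ grows exponentially from a value of at least $\delta/2$. For large $T$ these trajectories form a demonstrator.

\textbf{2.} For a word, consider the set of $y\in[-1,1]^d$ whose solution exists and ends with all $y_i(T)\ne0$. This set is relatively open, and the sign of $y_i(T)$ is locally constant on it. For any input, this sign is $+1$ on the face $y_i=1$ and $-1$ on the face $y_i=-1$. So no connected component of the set meets two opposite faces.

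If the scheme $1$-replaces the demonstrator, the components belonging to all words form an open cover of the cube. Lebesgue's covering theorem~\cite{HW} states that a finite open cover of the $d$-cube in which no member meets two opposite faces has a point that lies in $d+1$ members. We apply it to a finite subcover. Components belonging to the same word are disjoint, so there are at least $d+1$ words.
\end{proof}

\section{Proof of Proposition~\ref{prop:need}}

\begin{proof}
The claims about (I)--(III) follow by inspection. In each case we take for $I$ a set of $J$ collinear points, and show that for small $\varepsilon$ no word serves three of them. Note that a word is a linear controller with piecewise smooth coefficients.

\textbf{(a)} Let $I=\{(2j,0):1\le j\le J\}$, $P=0$ and $G=\{(y,-y^2):0\le y\le2J+1\}$. The trajectories with $z(t)=-t\,y(t)^2$ form a demonstrator.

Consider three solutions $(y_j,z_j)$ of one word from distinct points of $I$. Since $|\dot y|\le\frac14$, their $y$-coordinates stay at least $1$ apart. Let $r(y,t)$ be the polynomial of degree at most two in $y$ that interpolates the three states. Its coefficient $\Delta(t)$ of $y^2$ is the second divided difference of the values $z_j$. Differentiating $r(y_j(t),t)=z_j(t)$ shows that $\dot\Delta$ is the second divided difference of the values
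\[
\dot z_j-\partial_yr(y_j,t)\,\dot y_j .
\]
Suppose that $\Delta(t)=0$, so that $r=ky+b$. The feedback is affine on this line and contributes nothing to $\dot\Delta$. The term $y^2+z^2$ contributes $1+k^2$. The second divided difference of the $\dot y_j$ has absolute value at most $\frac14(\frac12+1+\frac12)=\frac12$. Hence
\[
\dot\Delta\ge1+k^2-\tfrac12|k|>0,
\]
also for one-sided derivatives at switching times. As $\Delta(0)=0$, it follows that $\Delta(1)\ge0$. But if all three solutions end within $\varepsilon$ of $G$, then $\Delta(1)=-1+O(\varepsilon)$, with a constant that depends only on $J$.

\textbf{(b)} Let $I=\{(j,0,0,0)\}$ and $G=\{(j,0,j^2,0)\}$, where $1\le j\le J$, and let $P=0$. Constant inputs give a demonstrator. On the invariant subspace $y_2=0$, the closed loop is affine and $y_1$ is constant. So the terminal states of one word are collinear. No three points of $G$ are collinear, which proves the claim for small $\varepsilon$.

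\textbf{(c)} Let $I$ be as in (b), and let $P=z_1^2+(z_2-y_1^2)^2$. Given $\varepsilon$, we obtain demonstrations of cost less than $\varepsilon$ by moving $z$ quickly to $(0,j^2)$ and holding it there. Let $G$ be the set of their endpoints.

By the Cauchy--Schwarz inequality, a solution from the $j$-th point with cost less than $2\varepsilon$ satisfies $|y_1(t)-j|\le\sqrt{2\varepsilon}$ for all $t$. It then also satisfies $y_2(1)=j^2+O(\sqrt\varepsilon)$, with a constant that depends only on $J$. The closed loop is affine, so the terminal values of $y$ for one word are collinear. For small $\varepsilon$, at most two of them can lie this close to their points $(j,j^2)$.
\end{proof}

\end{document}
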